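# A MULTIPLIER-FREE PROOF OF CORRECTED HIGHER-ORDER DUALITY THEOREMS FOR MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS WITH SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the higher-order symmetric dual pair of Dhingra, Kailey, Ahmad and Sethi. Their weak duality theorem is proved in full by a short estimate. Their strong duality theorem is false as stated, and we give counterexamples. We prove a corrected version for smooth data and piecewise continuous solutions under two further hypotheses: the primal and dual higher-order terms agree at zero, and either the auxiliary variable $p$ vanishes at the solution or the state $y$ is scalar. Neither hypothesis can be omitted. The proof uses no Fritz John conditions. One explicit variation gives one inequality, from which all the dual constraints follow.

**Mathematics Subject Classification.** 49N15, 90C32, 90C29.

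**Keywords.** Symmetric duality, fractional variational problems, support functions, higher-order duality.

## 1. Introduction

Symmetric duality goes back to Dorn [7] and to Dantzig, Eisenberg and Cottle [3]. Mond and Hanson [13] carried it over to the calculus of variations. Smart and Mond [14] and Kim and Lee [11] then replaced convexity by invexity and pseudoinvexity. Nondifferentiable multiobjective fractional variational pairs were treated by Kailey and Gupta [8], and higher-order fractional variational pairs by Kaur *et al.* [9] and Khatri and Prasad [10].

In higher-order models the hypotheses for strong duality are delicate. For static problems, gaps in the work of Chen [2] were filled by Agarwal *et al.* [1], and Debnath *et al.* [4] removed a hypothesis from a later theorem. The static theory uses a normalization of the higher-order terms at $p=0$, together with conditions whose purpose is to force $p=0$.

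Dhingra *et al.* [5] stated weak, strong and converse duality theorems for a higher-order multiobjective fractional variational pair with support functions. Their central result is the strong duality theorem [5, Thm. 3.2]. Its proof follows the usual route. It invokes Fritz John conditions in function space, expands the resulting Euler–Lagrange system, and eliminates five families of multipliers.

**That theorem cannot be proved at its stated strength, because it is false.** We prove the following instead, under the conventions of Section 2.

- Weak duality holds exactly as stated in [5]. Our proof condenses the classical argument used there.
- Strong duality holds if we add a normalization at $p=0$ and assume that $\bar p=0$ or that $y$ is scalar. The argument in [5] also passes through $\bar p=0$, but that equality does not follow from its hypotheses.
- Without the normalization, the theorem fails even for scalar $y$. With the normalization alone, it fails in every dimension $m\geqq2$ of $y$.

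The simplification rests on one observation. The Hessian hypothesis lets us prescribe the constraint vectors by solving for $p$, and near $p=0$ this changes the objectives only to second order. A classical localized variation then does the work of the multiplier rule.

Section 2 fixes the notation, Section 3 proves the duality theorems, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Notations and preliminaries

Let $I=[a_0,a_1]$. All integrals are over $I$, and $j$ runs through $1,\dots,k$. For vectors, $\leqq$ and $<$ are componentwise, while $a\le b$ means $a\leqq b$ and $a\ne b$. In a minimization problem, a feasible point with value $\bar\mu$ is *efficient* if no feasible value satisfies $\mu\le\bar\mu$. It is *weakly efficient* if none satisfies $\mu<\bar\mu$. The inequalities are reversed for maximization. The support function of a nonempty compact convex set $C$ is $\mathcal S(h|C)=\max_{c\in C}h^Tc$.

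The arcs $x,u\colon I\to\mathbb R^n$ and $y,v\colon I\to\mathbb R^m$ are continuous and piecewise $C^2$. They vanish at $a_0$ and $a_1$, as do their first derivatives. We abbreviate $f(t,x,\dot x,y,\dot y)$ to $f(x,y)$ and put
$$\delta_xf=f_x-\tfrac{d}{dt}f_{\dot x},\qquad \delta_yf=f_y-\tfrac{d}{dt}f_{\dot y}.$$

The auxiliary variables $z,r,p,w,s,q$ below are bounded measurable functions of $t$. Dependence on $t$ is already implicit in [5], where $w$ and $s$ are chosen to attain support functions at $\bar x(t)$. Pointwise constraints are imposed outside a finite set. Pointwise hypotheses are imposed at every $t$, with one-sided limits at break points.

**Definition 2.1** ([5]). The functional $\int\Lambda(t,x,\dot x)\,dt$ is *higher-order pseudoinvex* at $u$ with respect to $\eta=\eta(t,x,\dot x,u,\dot u)$ and $\Psi=\Psi(t,u,\dot u,q)$ if, for all $x$ and $q$,
$$\int\eta^T\{\delta_x\Lambda(u)+\nabla_q\Psi\}\,dt\geqq0\ \Longrightarrow\ \int\Lambda(x)\,dt\geqq\int\{\Lambda(u)+\Psi-q^T\nabla_q\Psi\}\,dt .$$
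As in [5], when $\Psi=\sum_j\lambda^j\Psi^j(q^j)$, the terms $\nabla_q\Psi$ and $q^T\nabla_q\Psi$ are formed for each $j$ and then summed with the weights $\lambda^j$.

Besides separation of convex sets in $\mathbb R^n$, we use two standard facts.

**(F1) Implicit functions.** Let $t$ range over a compact interval, and let $\Phi(t,\xi,p)$ and its first derivatives in $(\xi,p)$ be continuous. Suppose that, for every $t$, $\Phi(t,\xi_0,0)=0$ and $\nabla_p\Phi(t,\xi_0,0)$ is nonsingular. Then for $\xi$ near $\xi_0$ the equation $\Phi=0$ has a continuous solution $p(t,\xi)$, with $p=O(|\xi-\xi_0|)$ uniformly in $t$.

**(F2) Selections** ([12]). Suppose a map from an interval to the nonempty subsets of a compact set in $\mathbb R^N$ has closed graph. Then it has a Borel selection.

## 3. Higher-order dual formulation

The data are:

- functions $f^j(x,y)\geqq0$ and $g^j(x,y)>0$;
- functions $\mathfrak H_1^j,\mathfrak K_1^j$ of $(t,x,\dot x,y,\dot y,p^j)$, with $p^j\in\mathbb R^m$;
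- functions $\mathfrak H_2^j,\mathfrak K_2^j$ of $(t,x,\dot x,y,\dot y,q^j)$, with $q^j\in\mathbb R^n$;
- nonempty compact convex sets $B^j,E^j\subset\mathbb R^n$ and $D^j,H^j\subset\mathbb R^m$.

In Theorems 3.2 and 3.4 we take $f^j,g^j\in C^3$ and $\mathfrak H_i^j,\mathfrak K_i^j\in C^2$. Derivatives of these orders are also used in [5, (25)–(29)]. Theorem 3.1 needs only that its expressions be defined. Put
$$\begin{aligned}
\mathcal F^j&=\int\{f^j(x,y)+\mathcal S(x|B^j)-y^Tz^j+\mathfrak H_1^j-(p^j)^T\nabla_p\mathfrak H_1^j\}\,dt,\\
\mathcal G^j&=\int\{g^j(x,y)-\mathcal S(x|E^j)+y^Tr^j+\mathfrak K_1^j-(p^j)^T\nabla_p\mathfrak K_1^j\}\,dt,\\
\mathcal M^j&=\int\{f^j(u,v)-\mathcal S(v|D^j)+u^Tw^j+\mathfrak H_2^j-(q^j)^T\nabla_q\mathfrak H_2^j\}\,dt,\\
\mathcal N^j&=\int\{g^j(u,v)+\mathcal S(v|H^j)-u^Ts^j+\mathfrak K_2^j-(q^j)^T\nabla_q\mathfrak K_2^j\}\,dt.
\end{aligned}$$
The primal problem minimizes the quotients $\mu^j=\mathcal F^j/\mathcal G^j$, and the dual maximizes $\nu^j=\mathcal M^j/\mathcal N^j$. We adopt the sign conditions of [5]: $\mathcal F^j,\mathcal M^j\geqq0$ and $\mathcal G^j,\mathcal N^j>0$ at feasible points. They are standing assumptions, not further constraints. In particular $\mu,\nu\geqq0$.

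### Parametric formulation

Following [5], we use the parametric device of fractional programming [6]. For $\alpha\in\mathbb R$ let
$$L^j_\alpha=f^j-\alpha g^j,\qquad \Theta^j_\alpha=\mathfrak H_1^j-\alpha\mathfrak K_1^j,\qquad \Xi^j_\alpha=\mathfrak H_2^j-\alpha\mathfrak K_2^j,$$
and define
$$\begin{aligned}
Y^j&=\delta_yL^j_{\mu^j}(x,y)-z^j-\mu^jr^j+\nabla_p\Theta^j_{\mu^j}, & Y&=\textstyle\sum_j\lambda^jY^j,\\
X^j&=\delta_xL^j_{\nu^j}(u,v)+w^j+\nu^js^j+\nabla_q\Xi^j_{\nu^j}, & X&=\textstyle\sum_j\lambda^jX^j.
\end{aligned}$$
The problems (SSHFVP) and (SSHFVD) of [5] take the following form.

**(P)** Minimize $\mu$ over $(x,y,\mu,\lambda,z,r,p)$ subject to $\lambda>0$, $z^j\in D^j$, $r^j\in H^j$ and
$$\int\{L^j_{\mu^j}+\Theta^j_{\mu^j}-(p^j)^T\nabla_p\Theta^j_{\mu^j}+\mathcal S(x|B^j)+\mu^j\mathcal S(x|E^j)-y^T(z^j+\mu^jr^j)\}\,dt=0,\tag{1}$$
$$Y\leqq0,\qquad y^TY\geqq0,\qquad x\geqq0.\tag{2}$$

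**(D)** Maximize $\nu$ over $(u,v,\nu,\lambda,w,s,q)$ subject to $\lambda>0$, $w^j\in B^j$, $s^j\in E^j$ and
$$\int\{L^j_{\nu^j}+\Xi^j_{\nu^j}-(q^j)^T\nabla_q\Xi^j_{\nu^j}-\mathcal S(v|D^j)-\nu^j\mathcal S(v|H^j)+u^T(w^j+\nu^js^j)\}\,dt=0,\tag{3}$$
$$X\geqq0,\qquad u^TX\leqq0,\qquad v\geqq0.\tag{4}$$

The left sides of (1) and (3) are $\mathcal F^j-\mu^j\mathcal G^j$ and $\mathcal M^j-\nu^j\mathcal N^j$. A subscript $\bar\lambda$ on (P) or (D) means that $\lambda=\bar\lambda$ is fixed.

**Theorem 3.1** (Weak duality). *Let $(x,y,\mu,\lambda,z,r,p)$ and $(u,v,\nu,\lambda,w,s,q)$ be feasible for (P) and (D). Assume that:*

(i) *$\int\sum_j\lambda^j\{L^j_{\nu^j}(\cdot,v)+(\cdot)^T(w^j+\nu^js^j)\}\,dt$ is higher-order pseudoinvex at $u$ with respect to $\eta_1$ and $\sum_j\lambda^j\Xi^j_{\nu^j}$;*

(ii) *$\int\sum_j\lambda^j\{-L^j_{\mu^j}(x,\cdot)+(\cdot)^T(z^j+\mu^jr^j)\}\,dt$ is higher-order pseudoinvex at $y$ with respect to $\eta_2$ and $-\sum_j\lambda^j\Theta^j_{\mu^j}$;*

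(iii) *$\eta_1(t,x,\dot x,u,\dot u)+u\geqq0$ and $\eta_2(t,v,\dot v,y,\dot y)+y\geqq0$;*

(iv) *$Q^j:=\int\{g^j(x,v)-\mathcal S(x|E^j)+v^Tr^j\}\,dt>0$ for all $j$.*

*Then $\mu\nleq\nu$.*

*Proof.* By (iii), (4) and (2), we have $\eta_1^TX\geqq-u^TX\geqq0$ and $-\eta_2^TY\geqq y^TY\geqq0$. Hence (i) with (3), and (ii) with (1), give
$$\sum_j\lambda^j\int\{L^j_{\nu^j}(x,v)+x^T(w^j+\nu^js^j)-\mathcal S(v|D^j)-\nu^j\mathcal S(v|H^j)\}\,dt\geqq0,$$
$$\sum_j\lambda^j\int\{L^j_{\mu^j}(x,v)-v^T(z^j+\mu^jr^j)+\mathcal S(x|B^j)+\mu^j\mathcal S(x|E^j)\}\,dt\leqq0.$$
Let $P^j=\int\{f^j(x,v)+\mathcal S(x|B^j)-\mathcal S(v|D^j)\}\,dt$. By the definition of a support function, the $j$th integral is at most $P^j-\nu^jQ^j$ in the first line and at least $P^j-\mu^jQ^j$ in the second. Thus
$$\sum_j\lambda^jQ^j\nu^j\leqq\sum_j\lambda^jP^j\leqq\sum_j\lambda^jQ^j\mu^j.$$
Since every $\lambda^jQ^j$ is positive, $\mu\le\nu$ is impossible. □

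In the next theorem, (i)–(iii) are the hypotheses of [5, Thm. 3.2], while (iv) and (v) are added. A bar denotes evaluation at the given solution. We write $L^j,\Theta^j,\Xi^j$ for these functions with $\alpha=\bar\mu^j$.

**Theorem 3.2** (Strong duality). *Let $(\bar x,\bar y,\bar\mu,\bar\lambda,\bar z,\bar r,\bar p)$ be weakly efficient for (P), with $\bar z,\bar r,\bar p$ piecewise continuous. Assume that, for all $j$ and $t$:*

(i) *$\nabla_{pp}\Theta^j(\bar x,\bar y,\bar p^j)$ is nonsingular;*

(ii) *$\bar Y^1(t),\dots,\bar Y^k(t)$ are linearly independent;*

(iii) *at $(\bar x,\bar y,0)$, the gradients of $\mathfrak H_1^j$ and $\mathfrak K_1^j$ in $\dot x,y,\dot y,p$ vanish, $\nabla_x\mathfrak H_1^j=\nabla_q\mathfrak H_2^j$, and $\nabla_x\mathfrak K_1^j=\nabla_q\mathfrak K_2^j$;*

(iv) *$\int\Theta^j(\bar x,\bar y,0)\,dt=\int\Xi^j(\bar x,\bar y,0)\,dt$;*

(v) *$\bar p=0$ or $m=1$.*

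*Then there are measurable $\bar w^j(t)\in B^j$ and $\bar s^j(t)\in E^j$ such that $(\bar x,\bar y,\bar\mu,\bar w,\bar s,\bar q=0)$ is feasible for $(\mathrm D)_{\bar\lambda}$, so the two objective values are equal. If the hypotheses of Theorem 3.1 hold for all feasible pairs with $\lambda=\bar\lambda$, this point is efficient for $(\mathrm D)_{\bar\lambda}$.*

*Proof.* Scale $\bar\lambda$ so that $\sum_j\bar\lambda^j=1$.

**Step 1: reduction to $\bar p=0$.** Let $m=1$. By (ii) and (2), $k=1$, $\bar Y$ is negative and bounded away from zero, and $\bar y\leqq0$. Replace $\bar p$ by $\bar p+\varepsilon\theta$, where $\theta=\bar p\,\nabla_{pp}\Theta^1(\bar x,\bar y,\bar p)$, and replace $\bar\mu$ by the resulting quotient $\mathcal F^1/\mathcal G^1$. For small $|\varepsilon|$ we still have $Y<0$, so the new point is feasible. The derivative of the quotient at $\varepsilon=0$ is $-\int\theta^2dt/\bar{\mathcal G}^1$, and it must vanish. By (i), $\bar p=0$. So $\bar p=0$ in both cases of (v).

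**Step 2: the basic inequality.** With derivatives evaluated at $(\bar x,\bar y,0)$, put
$$\begin{aligned}
\sigma^j_t(h)&=h^T(\delta_xL^j+\nabla_q\Xi^j)+\mathcal S(h|B^j)+\bar\mu^j\mathcal S(h|E^j),\\
\beta^j(t)&=\mathcal S(\bar y|D^j)+\bar\mu^j\mathcal S(\bar y|H^j)-\bar y^T(\bar z^j+\bar\mu^j\bar r^j)\geqq0,
\end{aligned}$$
and let $\sigma_t=\sum_j\bar\lambda^j\sigma_t^j$. We claim that at every interior $t$ that is not a break point,
$$\sigma_t(h)+\bar y(t)^Td\ \geqq\ \sigma_t(\bar x(t))+\sum_j\bar\lambda^j\beta^j(t)\qquad\text{for all }h\in\mathbb R^n_+,\ d\in\mathbb R^m_+.\tag{5}$$
Suppose that for some $t_0,h,d$ the right side exceeds the left by $2\gamma>0$. We construct a feasible point with $\mu<\bar\mu$.

*The variation.* Choose $z^j\in D^j$ and $r^j\in H^j$ attaining the support functions at $\bar y(t_0)$, and set
$$c^j(t)=\sigma^j_t(h)-\sigma^j_t(\bar x)-\bar y^T[z^j-\bar z^j+\bar\mu^j(r^j-\bar r^j)].$$
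Then $\sum_j\bar\lambda^jc^j+\bar y^Td=-2\gamma$ at $t_0$. By (ii), there is $b\in\mathbb R^m$ with $c^j+b^T\bar Y^j=-\gamma$ at $t_0$ for all $j$. Averaging gives $b^T\bar Y-\bar y^Td=\gamma$ at $t_0$. By continuity,
$$c^j+b^T\bar Y^j\leqq-\gamma/2,\qquad b^T\bar Y-\bar y^Td\geqq\gamma/2\tag{6}$$
on an interval $J\subset(a_0,a_1)$ around $t_0$ that contains no break points. Take a smooth $\phi\not\equiv0$ with $0\leqq\phi\leqq1$ and support in $J$. For small $\varepsilon\geqq0$ put
$$(x_\varepsilon,z_\varepsilon,r_\varepsilon)=(1-\varepsilon\phi)(\bar x,\bar z,\bar r)+\varepsilon\phi\,(h,z,r),\qquad y_\varepsilon=\bar y+\varepsilon\phi b.$$
The boundary conditions are preserved. By convexity, $x_\varepsilon\geqq0$, $z_\varepsilon^j\in D^j$ and $r_\varepsilon^j\in H^j$.

*Constraint (2).* Give $\mu^j$ a trial value $\alpha$ near $\bar\mu^j$, and determine $p^j(t)$ from the equation
$$Y^j=\bar Y^j-\varepsilon\phi d$$
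at the varied point. By (i) and (F1), applied on each closed piece of $I$, there is a piecewise continuous solution. It depends continuously on $(\varepsilon,\alpha)$ and is uniformly $O(\varepsilon+|\alpha-\bar\mu^j|)$. Whatever the trial values are, $Y=\bar Y-\varepsilon\phi d\leqq0$. For small $\varepsilon$, (6) also gives
$$y_\varepsilon^TY=\bar y^T\bar Y+\varepsilon\phi\,(b^T\bar Y-\bar y^Td-\varepsilon\phi\,b^Td)\geqq0 .$$

*Constraint (1).* Let $R^j(\varepsilon,\alpha)$ be the left side of (1) at this point. It is continuous in $(\varepsilon,\alpha)$. Taylor's formula gives
$$\Theta^j_\alpha(p)-p^T\nabla_p\Theta^j_\alpha(p)=\Theta^j_\alpha(0)+O(|p|^2).$$
So we may put $p^j=0$ in $R^j$ at a cost of $O(\varepsilon^2+|\alpha-\bar\mu^j|^2)$. In particular,
$$R^j(0,\alpha)=(\bar\mu^j-\alpha)\bar{\mathcal G}^j+O(|\alpha-\bar\mu^j|^2).\tag{7}$$
Now take $\alpha=\bar\mu^j$. By (iii) and integration by parts, the derivative of
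$$\int\{L^j(x_\varepsilon,y_\varepsilon)+\Theta^j(x_\varepsilon,y_\varepsilon,0)-y_\varepsilon^T(z^j_\varepsilon+\bar\mu^jr^j_\varepsilon)\}\,dt$$
at $\varepsilon=0$ is
$$\int\phi\,\{(h-\bar x)^T(\delta_xL^j+\nabla_q\Xi^j)+b^T\bar Y^j-\bar y^T[z^j-\bar z^j+\bar\mu^j(r^j-\bar r^j)]\}\,dt.$$
The two support terms of (1) satisfy $\mathcal S(x_\varepsilon|\cdot)\leqq\mathcal S(\bar x|\cdot)+\varepsilon\phi\,[\mathcal S(h|\cdot)-\mathcal S(\bar x|\cdot)]$. Adding these contributions, we obtain
$$R^j(\varepsilon,\bar\mu^j)\leqq\varepsilon\int\phi\,(c^j+b^T\bar Y^j)\,dt+O(\varepsilon^2).\tag{8}$$

By (7), we can fix $\alpha^j$ slightly below $\bar\mu^j$ with $R^j(0,\alpha^j)>0$. For small $\varepsilon>0$, continuity together with (6) and (8) gives
$$R^j(\varepsilon,\alpha^j)>0>R^j(\varepsilon,\bar\mu^j)\qquad\text{for all }j.$$
Hence $R^j(\varepsilon,\mu^j)=0$ for some $\mu^j\in(\alpha^j,\bar\mu^j)$. The resulting point is feasible and has $\mu<\bar\mu$. This contradicts weak efficiency and proves (5).

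**Step 3: the dual constraints.** The left side of (5) is positively homogeneous in $(h,d)$ and bounded below, so it is nonnegative. Therefore $\bar y\geqq0$, and $\sigma_t\geqq0$ on $\mathbb R^n_+$. Taking $h=0$ and $d=0$ in (5) now gives
$$\sigma_t(\bar x(t))=0,\qquad\beta^j(t)=0.\tag{9}$$

Let $C_t$ be the set of values of $X(t)$ at $(\bar x,\bar y,\bar\mu,\bar\lambda,q=0)$ as $w^j$ and $s^j$ range over $B^j$ and $E^j$. It is compact and convex, and its support function is $\sigma_t$. It meets $\mathbb R^n_+$, since otherwise strict separation would give $h\geqq0$ with $\sigma_t(h)<0$. By (F2) on each piece of $I$, there are measurable $\bar w,\bar s$ with $X\geqq0$. Then
$$0\leqq\bar x^TX\leqq\sigma_t(\bar x)=0.$$
This proves (4). Equality on the right also forces
$$\bar x^T(\bar w^j+\bar\mu^j\bar s^j)=\mathcal S(\bar x|B^j)+\bar\mu^j\mathcal S(\bar x|E^j)\qquad\text{for all }j.$$
This identity, $\beta^j=0$ and (iv) turn (1) into (3) with $\nu=\bar\mu$. So the point is dual feasible.

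Finally, a feasible point of $(\mathrm D)_{\bar\lambda}$ with $\bar\mu\le\nu$ would contradict Theorem 3.1. □

**Remark 3.3.** Suppose that (i)–(iv) hold and that each $\Theta^j$ is concave in $p$. Then $\bar p=0$ is also *necessary* for the conclusion. Indeed, if the dual point is feasible, subtracting (3) from (1) and using (iv) gives
$$0\geqq\int\{\Theta^j(\bar p^j)-(\bar p^j)^T\nabla_p\Theta^j(\bar p^j)-\Theta^j(0)\}\,dt.$$
The integrand equals $-\int_0^1\tau\,(\bar p^j)^T\nabla_{pp}\Theta^j(\tau\bar p^j)\,\bar p^j\,d\tau$. By concavity and (i), it is positive wherever $\bar p^j\neq0$. Hence $\bar p=0$.

**Theorem 3.4** (Converse duality). *Let $(\bar u,\bar v,\bar\nu,\bar\lambda,\bar w,\bar s,\bar q)$ be weakly efficient for (D), with $\bar w,\bar s,\bar q$ piecewise continuous. Assume that, for all $j$ and $t$:*

(i) *$\nabla_{qq}\Xi^j_{\bar\nu^j}(\bar u,\bar v,\bar q^j)$ is nonsingular;*

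(ii) *$\bar X^1(t),\dots,\bar X^k(t)$ are linearly independent;*

(iii) *at $(\bar u,\bar v,0)$, the gradients of $\mathfrak H_2^j$ and $\mathfrak K_2^j$ in $x,\dot x,\dot y,q$ vanish, $\nabla_y\mathfrak H_2^j=\nabla_p\mathfrak H_1^j$, and $\nabla_y\mathfrak K_2^j=\nabla_p\mathfrak K_1^j$;*

(iv) *$\int\Theta^j_{\bar\nu^j}(\bar u,\bar v,0)\,dt=\int\Xi^j_{\bar\nu^j}(\bar u,\bar v,0)\,dt$;*

(v) *$\bar q=0$ or $n=1$.*

*Then there are measurable $\bar z^j(t)\in D^j$ and $\bar r^j(t)\in H^j$ such that $(\bar u,\bar v,\bar\nu,\bar z,\bar r,\bar p=0)$ is feasible for $(\mathrm P)_{\bar\lambda}$, with the same objective value. If the hypotheses of Theorem 3.1 hold for all feasible pairs with $\lambda=\bar\lambda$, this point is efficient for $(\mathrm P)_{\bar\lambda}$.*

*Proof.* Make the exchanges
$$(x,y,\mu,z,r,p,B,E)\leftrightarrow(v,u,\nu,w,s,q,D,H),\qquad L\leftrightarrow-L,\qquad\Theta\leftrightarrow-\Xi.$$
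They interchange (1)–(2) with (3)–(4), up to the sign of the equations. The preceding proof then applies with two changes. In Step 1 the quotient $\mathcal M^1/\mathcal N^1$ has a maximum, so its derivative again vanishes. In (7) the leading term becomes $(\alpha-\bar\nu^j)\bar{\mathcal N}^j$. We therefore take $\alpha^j>\bar\nu^j$ and obtain a feasible point with $\nu>\bar\nu$. □

## 4. Counterexamples to the uncorrected theorem

Both examples use the following data. Let $I=[0,1]$ and $1\leqq k\leqq m$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Choose a smooth function $\rho$ with $\rho(0)=\rho'(0)=0$ and $0\leqq\rho''\leqq2$, such that $\rho''=2$ on $[-1,1]$ and $\rho''=0$ outside $[-2,2]$.

The function $\kappa(p)=\rho(|p|)$ is smooth and convex. It equals $|p|^2$ for $|p|\leqq1$ and never exceeds $|p|^2$. Moreover, for all $p$ and $\xi$,
$$\kappa(p)-p^T\nabla\kappa(p)=-\int_0^{|p|}\tau\rho''(\tau)\,d\tau\geqq-4,\qquad \kappa(p)+(\xi-p)^T\nabla\kappa(p)\leqq|\xi|^2.\tag{10}$$
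Take all the sets $B^j,E^j,D^j,H^j$ to be $\{0\}$, and put
$$f^j=6,\qquad g^j=5+|y+e_j|^2,\qquad\mathfrak K_1^j=\kappa(p^j),\qquad\mathfrak H_1^j=\mathfrak H_2^j=\mathfrak K_2^j=0.$$
Then $\mathcal F^j=\mathcal M^j=6$, $\mathcal G^j\geqq1$ and $\mathcal N^j\geqq5$ at every point, so the sign conditions hold identically.

Here $Y^j=-\mu^ja^j$, where $a^j=2(y+e_j)+\nabla\kappa(p^j)$. The second inequality of (10) with $\xi=-y$ gives $\mathcal G^j\leqq6+\int y^Ta^j\,dt$. Every feasible point of (P) therefore satisfies
$$6\sum_j\lambda^j=\sum_j\lambda^j\mu^j\mathcal G^j\leqq6\sum_j\lambda^j\mu^j-\int y^TY\,dt\leqq6\sum_j\lambda^j\mu^j .$$
Consequently, **every feasible point with $\mu=(1,\dots,1)$ is efficient.**

**Example 4.1** (Hypothesis (v) cannot be omitted). Let $m\geqq2$, and let $\omega$ be a unit vector orthogonal to $e_1+\dots+e_k$. Put $\psi(t)=t^2(1-t)^2(1-2t)$ and
$$\bar x=0,\qquad\bar y=\psi\,\omega,\qquad\bar p^j=-\bar y,\qquad\bar\mu^j=\bar\lambda^j=1.$$
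The boundary conditions hold. Since $|\psi|\leqq1$, we have $\bar Y^j=-2e_j$, so $\bar Y\leqq0$ and $\bar y^T\bar Y=0$. Since $\int\psi\,dt=0$, we have $\bar{\mathcal G}^j=\int(6+2e_j^T\bar y)\,dt=6$. The point is thus feasible, and hence efficient.

The Hessians in (i) are $-2$ times the identity, and the vectors $-2e_j$ are independent. Conditions (iii) and (iv) hold because $\kappa(0)=0$ and $\nabla\kappa(0)=0$. However, $\psi$ changes sign, so $\bar y$ violates the dual constraint $v\geqq0$. No choice of $\bar w,\bar s$ makes the point dual feasible.

Adding the hypotheses of Theorem 3.1 would not help. By (10) with $\xi=v-y$, they hold here for all feasible pairs, with $\eta_1=x-u$ and $\eta_2=v-y$.

**Example 4.2** (Hypothesis (iv) cannot be omitted). Allow any $m\geqq1$, and change $\mathfrak H_2^j$ to the constant $-1$. This does not affect (P). The point with $\bar x=0$, $\bar y=0$, $\bar p=0$ and $\bar\mu^j=\bar\lambda^j=1$ is efficient, and it satisfies (i)–(iii) and (v). At the corresponding dual point, $\mathcal M^j/\mathcal N^j=5/6\neq\bar\mu^j$, so (3) fails.

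**Remark 4.3.** The step of [5] refuted by Example 4.1 is the passage from its equation (31) to its equation (33). There a vector orthogonal to the independent vectors $\bar Y^j(t)$ is concluded to be zero, which requires $k=m$. Even for $k=m$ the argument fails. The weight $\lambda$ is a constant vector, so stationarity in $\lambda$ gives orthogonality only after integration over $I$.

**Remark 4.4.** The converse theorem [5, Thm. 3.3] fails in the same way. For $n\geqq2$ and $k\leqq n$, take $f^j=5+|x+e_j|^2$, $g^j=6$ and $\mathfrak H_2^j=\kappa(q^j)$ in $\mathbb R^n$, with all other data zero. The same computation gives $\sum_j\lambda^j\nu^j\leqq\sum_j\lambda^j$ on the dual feasible set. The point with $\bar u=\psi\omega$, $\bar v=0$, $\bar q^j=-\bar u$ and $\bar\nu^j=\bar\lambda^j=1$ is efficient and satisfies (i)–(iv) of Theorem 3.4. It violates the primal constraint $x\geqq0$.

## 5. Conclusion

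The weak duality theorem of [5] holds as stated, but its strong and converse duality theorems do not. For smooth data and piecewise continuous solutions, strong duality is restored by the normalization (iv) together with $\bar p=0$, and the latter is automatic when $y$ is scalar. When the functions $\Theta^j$ are concave in $p$ and (i)–(iv) hold, $\bar p=0$ is both necessary and sufficient. The proof replaces the Fritz John system by the single inequality (5), and the same argument gives the corrected converse theorem.

## References

[1] R.P. Agarwal, I. Ahmad and S.K. Gupta, A note on higher-order nondifferentiable symmetric duality in multiobjective programming. *Appl. Math. Lett.* **24** (2011) 1308–1311.

[2] X. Chen, Higher-order symmetric duality in nondifferentiable multiobjective programming problems. *J. Math. Anal. Appl.* **290** (2004) 423–435.

[3] G.B. Dantzig, E. Eisenberg and R.W. Cottle, Symmetric dual nonlinear programs. *Pac. J. Math.* **15** (1965) 809–812.

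[4] I.P. Debnath, S.K. Gupta and I. Ahmad, A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs. *Opsearch* **53** (2016) 151–156.

[5] V. Dhingra, N. Kailey, I. Ahmad and S. Sethi, Higher-order duality results for multiobjective fractional variational problems involving support functions and its application. *RAIRO-Oper. Res.* **59** (2025) 3403–3421.

[6] W. Dinkelbach, On nonlinear fractional programming. *Manage. Sci.* **13** (1967) 492–498.

[7] W.S. Dorn, A symmetric dual theorem for quadratic programs. *J. Oper. Res. Soc. Jpn.* **2** (1960) 93–97.

[8] N. Kailey and S.K. Gupta, Duality for a class of symmetric nondifferentiable multiobjective fractional variational problems with generalized $(F,\alpha,\rho,d)$-convexity. *Math. Comput. Model.* **57** (2013) 1453–1465.

[9] A. Kaur, M.K. Sharma and I. Ahmad, Multiobjective symmetric duality in higher-order fractional variational programming. *Asia-Pac. J. Oper. Res.* **40** (2023) 2250008.

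[10] S. Khatri and A.K. Prasad, Higher order fractional variational symmetric duality over cone constraints. *Yugoslav J. Oper. Res.* **33** (2023) 259–276.

[11] D.S. Kim and G.M. Lee, Symmetric duality with pseudo-invexity in variational problems. *Optimization* **28** (1993) 9–16.

[12] K. Kuratowski and C. Ryll-Nardzewski, A general theorem on selectors. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **13** (1965) 397–403.

[13] B. Mond and M.A. Hanson, Symmetric duality for variational problems. *J. Math. Anal. Appl.* **23** (1968) 161–172.

[14] I. Smart and B. Mond, Symmetric duality with invexity in variational problems. *J. Math. Anal. Appl.* **152** (1990) 536–545.
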